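# Recovering Causal Gaussian Networks From Interventions: Minimax Risk and the Exact Consistency Threshold

Claude

*Autonomous unpublished manuscript*

Fu and Zhou (2013) showed that an adaptive lasso penalized likelihood has a local maximizer that selects the true causal Gaussian network. They assumed a fixed number of nodes $p$, experiments on every node, and no cancellation of causal effects. We determine exactly how much experimental data such a result needs, allowing $p$ to grow and effects to cancel. Consider well-conditioned networks whose standardized edge weights are at least $b$. Each node is randomized $m$ times, with at least $\rho$ times its observational variance. Put $I=\log[\{1+(2+\rho)b^2/4\}/\sqrt{1+b^2}]$. For fixed $b$ and $m\le p^{1/5}$, the minimax number of edge errors is of exact order $p\,m^{-1/2}e^{-mI}$. Uniformly consistent model selection is possible if and only if $mI+\frac12\log m-\log p\to\infty$. A polynomial-time algorithm attains both limits. It also supplies weights under which every global maximizer of the penalized likelihood selects the true network. The first-order threshold $m=(\log p)/I$ persists when the signals vanish slowly and the degrees grow.

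KEY WORDS: Adaptive lasso; Bhattacharyya distance; Experimental data; Phase transition; Structure learning.

## 1. INTRODUCTION

The causal structure of a Gaussian system is described by a directed acyclic graph (DAG). Many DAGs produce the same observational distribution, and experiments are the standard way of choosing among them. When there are thousands of variables, each can be perturbed only a limited number of times. It is then important to know how many replicates are needed, and how much of the graph can be learned from fewer.

Fu and Zhou (2013) studied the design in which each variable is randomized in turn. Their Theorem 3 gives a $\sqrt n$-consistent local maximizer of a penalized likelihood that selects the true DAG. It assumes that $p$ is fixed, that each experiment receives a positive fraction of the $n$ samples, and that the parameter is *natural*: every node has a nonzero total effect on each of its descendants. They left growing $p$ open and suggested that $p=O(n^c)$ with $c<1$ might be required.

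Later work followed two main lines. The first concerns penalized scores. Hauser and Bühlmann (2015) proved consistency of BIC with interventions for fixed $p$. High-dimensional results were given by van de Geer and Bühlmann (2013), Aragam, Amini, and Zhou (2019), and, for several related distributions, Wang, Segarra, and Uhler (2020). For observational data with equal error variances, Gao, Tai, and Aragam (2022) found the optimal order of the sample size.

The second line uses experiments on all variables. These identify a linear model even when effects cancel (Hyttinen, Eberhardt, and Hoyer 2012), and Hütter and Rigollet (2020) obtained nearly minimax rates for its coefficients. Closest to our problem are Bello and Honorio (2018), who recovered a DAG from logarithmically many samples per interventional query, and Zhang and Li (2026), who gave finite-sample conditions for exact recovery without faithfulness. These conditions are sufficient, and their constants are not shown to be optimal. Exact exponents were found by Lungu et al. (2026) for posterior concentration with two nodes. For sequential designs with fixed $p$, Xu and Zhang (2026) gave upper and lower bounds that differ by an instance-dependent factor.

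In this article, we find the minimax number of edge errors up to a constant factor, and the critical number of replicates up to an *additive* constant. We know of no earlier result of either kind for this problem. The main step is an inequality showing that two observationally equivalent networks are never harder to tell apart than the two orientations of one isolated edge. Results of the same form are known for stochastic block models (Mossel, Neeman, and Sly 2016; Zhang and Zhou 2016). From that literature we borrow the plan of correcting a rough estimate by local likelihood comparisons (Gao et al. 2017).

Section 2 describes the model, Section 3 the algorithm, and Section 4 the main results. Section 5 discusses their limits. The Appendix contains the proofs.

## 2. PROBLEM FORMULATION

### 2.1 Causal Gaussian Networks

Let $\mathcal G$ be a DAG on $\{1,\dots,p\}$, $p\ge2$, with parent sets $\Pi_j$, and let

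$$X_j=\sum_{i\in\Pi_j}\beta_{ij}X_i+\varepsilon_j,\qquad \varepsilon_j\sim\mathcal N(0,\sigma_j^2)\ \text{independently}.\tag{1}$$

Write $B=(\beta_{ij})$, $\Sigma=\operatorname{cov}(X)$ and $\Theta=\Sigma^{-1}$. Experiment $k$ replaces the $k$th equation by an independent draw $X_k\sim\mathcal N(0,\tilde\sigma_k^2)$. Call the resulting law $P_k$. Block $k$ of the data consists of $m$ draws $X^{k,1},\dots,X^{k,m}$ from $P_k$. All $n=pm$ draws are independent, and there are no observational samples. The parameter $\theta=(B,\sigma^2,\tilde\sigma^2)$ is unknown.

### 2.2 Parameter Space and Risk

Let $b,\rho>0$ and $\kappa\ge\max\{\rho,2(1+b^2)\}$. The space $\Omega=\Omega_p(b)$ consists of all $\theta$ such that

- (C1) the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$;
- (C2) $\rho\Sigma_{kk}\le\tilde\sigma_k^2\le\kappa$ for all $k$;
- (C3) $|\beta_{ij}|\sigma_i/\sigma_j\ge b$ for every edge $i\to j$.

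Every causal Gaussian network belongs to some space of this form. We assume neither natural parameters, faithfulness, equal variances, nor a known ordering.

The constants $\kappa$ and $\rho$ are fixed, while $b$ may depend on $p$. The letters $c,C$ denote positive constants that depend only on $\kappa,\rho$. The letter $M$ denotes a quantity of the form

$$M=\exp\{C\log^2(e+1/b)\}.$$

All three may change from line to line. In particular, $M$ is a constant when $b$ is fixed.

An estimator is a directed graph $\hat{\mathcal G}$ with parent sets $\hat\Pi_k$. The loss and the minimax risk are

$$d(\hat{\mathcal G},\mathcal G)=\sum_k|\hat\Pi_k\triangle\Pi_k|,\qquad \mathcal R=\inf_{\hat{\mathcal G}}\sup_{\theta\in\Omega}E_\theta\,d(\hat{\mathcal G},\mathcal G).$$

Requiring an acyclic estimate changes $\mathcal R$ by a factor of at most two, by projection onto a nearest DAG. Our results are expressed through

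$$I=\log\frac{1+(2+\rho)b^2/4}{\sqrt{1+b^2}},\qquad \psi(x)=\frac{e^{-x}}{\sqrt{1+x}}.\tag{2}$$

Note that $cb^2\le I\le Cb^2$. The Bhattacharyya distance is $D(P,P')=-\log\int\sqrt{dP\,dP'}$. It is additive over product measures.

## 3. LOCAL CORRECTION ALGORITHM

### 3.1 Single-Node Likelihood

Suppose for now that $\Sigma$ is known. For $S\not\ni k$, let $\beta_k(S)\in\mathbb R^p$ and $\sigma_k^2(S)$ be the coefficient vector and residual variance of the regression of $X_k$ on $X_S$ under $\Sigma$. With $e_k$ the $k$th coordinate vector, put

$$u_k(S)=\{e_k-\beta_k(S)\}/\sigma_k(S).$$

In the observational density, replace the conditional density of $X_k$ given $X_S$ by the $\mathcal N(0,\tilde\sigma_k^2)$ density. The result is a centered Gaussian law $P_{k,S}$ with precision matrix

$$\Theta-u_k(S)u_k(S)^T+e_ke_k^T/\tilde\sigma_k^2,\tag{3}$$

and $P_{k,\Pi_k}=P_k$. Low-rank formulas of this kind are standard (see, e.g., Hütter and Rigollet 2020). Up to terms free of $S$, the log-likelihood of block $k$ is

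$$\ell_k(S)=\sum_{h=1}^m\Big[\log\sigma_k(S)+\tfrac12\{u_k(S)^TX^{k,h}\}^2\Big].\tag{4}$$

**Proposition 1.** Let $(u,\sigma)$ and $(u',\sigma')$ be the values of $(u_k(\cdot),\sigma_k(\cdot))$ at $S$ and $S'$, and let $r=u^T\Sigma u'$. Under (C2),

$$e^{2D(P_{k,S},P_{k,S'})}\ge\phi(\sigma,\sigma',r):=\frac{\sigma^2+\sigma'^2}{2\sigma\sigma'}+\frac{\rho(1-r^2)\max(\sigma,\sigma')^2}{4\sigma\sigma'}.$$

Equality holds if $e_k\in\operatorname{span}(u,u')$ and $\tilde\sigma_k^2=\rho\max(\sigma,\sigma')^2$.

*Remark 1.* For an isolated edge, each endpoint supplies only half of the exponent $I$, so the blocks must be used jointly. We link them through the constraint that the residuals of different nodes be uncorrelated.

### 3.2 Description of the Algorithm

Set

$$a=b/\kappa,\qquad \delta=a^3/(16\kappa^5),\qquad L=\lceil4\kappa^2\log(8\kappa^2/a)\rceil.$$

The algorithm also uses a large integer $N=N(\kappa,\rho)$ and a large number $p_0$ of the form $M$. Both are fixed in the Appendix.

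Let $W_k=m^{-1}\sum_hX^{k,h}(X^{k,h})^T$. If $p\ge p_0$, take $\hat\Sigma=p^{-1}\sum_kW_k$ and $\nu=p$. If $p<p_0$, take $\nu=m$ and

$$\hat\Sigma^{-1}=\frac1{p-1}\sum_k\big\{W_k^{-1}-e_ke_k^T/(W_k)_{kk}\big\},\tag{5}$$

with $\hat\Sigma$ equal to the identity matrix $\mathrm{Id}$ if an inverse does not exist. Hats on $\beta_k(S)$, $u_k(S)$ and $\ell_k(S)$ mean that $\hat\Sigma$ replaces $\Sigma$. Put $\zeta=\nu^{-1/4}$.

**Algorithm 1. Local Correction**

1. Join $i\ne j$ whenever $|\hat\Sigma_{ij}|\ge\delta$. Let $\mathcal B(v,r)$ be the ball of radius $r$ about $v$ in this undirected graph $\mathcal H$.
2. For each $i$, let $\hat\omega_i$ be column $i$ of $(\hat\Sigma_{JJ})^{-1}$, where $J=\mathcal B(i,2L)$, padded with zeros. Form the pilot parent sets
$$\Pi_k^0=\{i\in\mathcal B(k,L)\setminus\{k\}:|Z_{ik}|\ge\rho a/2\},\qquad Z_{ik}=\frac1m\sum_h(\hat\omega_i^TX^{k,h})X_k^{k,h}.$$
3. For each $v$, let $V_v=\mathcal B(v,4NL)$. List the families $(S_k)_{k\in V_v}$ with $S_k\subseteq\mathcal B(k,L)\setminus\{k\}$ and $\sum_k|S_k\triangle\Pi_k^0|\le N$. Call a listed family *admissible* if
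   - (a) the edges $i\to k$, $i\in S_k$, form no directed cycle;
   - (b) $|\hat\beta_k(S_k)_i|\ge a/2$ for all $k$ and all $i\in S_k$;
   - (c) $|\hat u_k(S_k)^T\hat\Sigma\,\hat u_l(S_l)|\le\zeta$ for all $k\ne l$.
4. Maximize $\sum_{k\in V_v}\hat\ell_k(S_k)$ over admissible families, and set $\hat\Pi_v=S_v$ for a maximizer. If none is admissible, set $\hat\Pi_v=\varnothing$.

The algorithm returns the empty graph if $\mathcal H$ has a degree above $4\kappa^2/\delta^2$, or if a required submatrix of $\hat\Sigma$ is not positive definite. Otherwise, every ball and every list above has at most $M$ elements. The total cost is therefore $O(np^2+Mn)$ operations. From now on, $\hat{\mathcal G}$ denotes the output of Algorithm 1.

## 4. ASYMPTOTIC PROPERTIES

We begin with a sharp quantitative form of identifiability.

**Theorem 1.** Let $\theta\in\Omega$. Let $\theta'\ne\theta$ be any causal Gaussian network with the same $\Sigma$ and $\tilde\sigma^2$, and with interventional laws $P_k'$. Then

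$$\sum_{k=1}^pD(P_k,P_k')\ge I.$$

For every $p\ge2$, equality is attained by two members of $\Omega$ that differ in the direction of one isolated edge.

The next theorem shows that the whole problem is only as hard as orienting about $p$ isolated edges, although $\Sigma$, the skeleton and the ordering are all unknown.

**Theorem 2.** For all $p\ge p_0$ and $m\ge1$,

$$c\,p\,\psi(mI)\le\mathcal R\le\sup_{\theta\in\Omega}E_\theta\,d(\hat{\mathcal G},\mathcal G)\le M\,p\,\psi(mI)\exp(mIp^{-1/5}).$$

The lower bound holds for all $p\ge2$, even if $\Sigma$, $\tilde\sigma^2$ and the skeleton are known. In particular, for fixed $b$,

$$\mathcal R\asymp p\,m^{-1/2}e^{-mI}\qquad\text{uniformly in }1\le m\le p^{1/5}.$$

Thus, for fixed $b$ and $p\to\infty$, the number of errors can be made $o(p)$ if and only if $m\to\infty$, however slowly. For exact recovery, call an estimator *uniformly consistent* if its probability of differing from $\mathcal G$ tends to zero uniformly over $\Omega$.

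**Theorem 3.**

(i) Fix $b$ and consider any sequence of pairs $(p,m)$, with $p$ bounded or not. A uniformly consistent estimator exists if and only if

$$mI+\tfrac12\log m-\log p\to\infty.\tag{6}$$

Under (6), $\hat{\mathcal G}$ is uniformly consistent. If the left side of (6) tends to $-\infty$, the worst-case error probability of every estimator tends to one.

(ii) Let $p\to\infty$, let $\log(e+1/b)=o(\sqrt{\log p})$, and fix $\epsilon>0$. If $mI\ge(1+\epsilon)\log p$, then $\hat{\mathcal G}$ is uniformly consistent and is computed in polynomial time. If $mI\le(1-\epsilon)\log p$, the worst-case error probability of every estimator tends to one.

*Remark 2.* As $p\to\infty$, condition (6) is equivalent to

$$m-\frac{\log p-\frac12\log\log p}{I}\to\infty.$$

The transition therefore takes place within a bounded number of replicates. It allows $p$ of order $n/\log n$, beyond the range suggested by Fu and Zhou (2013). For $\rho=1$ and $b=0.2,\ 0.5,\ 1$, the factor $1/I$ is about $100.5$, $16.6$ and $4.7$. Part (ii) permits $b^{-1}$ and the degrees to grow as any power of $\log p$. When $b\to0$, its threshold is $m\sim4\log p/(\rho b^2)$.

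Finally, we return to penalized likelihood. Allow block sizes $n_k\ge m$, with $n=\sum_kn_k$ and $n-n_k\ge\alpha n$ for a fixed $\alpha>0$. Let $\mathrm{RSS}_j(B)$ be the residual sum of squares of equation $j$ over the rows outside block $j$. Maximizing the penalized likelihood of Fu and Zhou (2013) amounts to minimizing, over acyclic $B$,

$$\sum_j\Big[\frac{n-n_j}2\log\mathrm{RSS}_j(B)+\lambda_n\sum_{i\ne j}w_{ij}|\beta_{ij}|\Big].\tag{7}$$

Run Algorithm 1 on $m$ rows of each block. Let $\check\beta_{ij}$ be the least squares coefficients of $X_j$ on $X_{\hat\Pi_j}$ over all rows outside block $j$, with $\check\beta_{ij}=0$ for $i\notin\hat\Pi_j$. Use the adaptive lasso weights $w_{ij}=|\check\beta_{ij}|^{-\gamma}$ for a fixed $\gamma>0$ (Zou 2006). An infinite weight forces a zero coefficient. Let $B^{\rm or}$ be the oracle least squares fit, which uses the true parent sets.

**Theorem 4.** Assume the conditions for uniform consistency in either part of Theorem 3, and let $\lambda_n>0$ satisfy $\lambda_n/\sqrt n\to0$. With probability tending to one uniformly over $\Omega$, the minimum of (7) is attained, and every global minimizer $\hat B$ has the same signs and zeros as $B$ and satisfies

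$$\max_{i,j}|\hat\beta_{ij}-\beta^{\rm or}_{ij}|\le M\lambda_n/n.$$

For fixed $b$, this bound is $o(n^{-1/2})$, and each $\hat\beta_{ij}$ is $\sqrt n$-consistent.

*Remark 3.* For fixed $p$, condition (6) asks only that $\min_kn_k\to\infty$. In that case, $\kappa,\rho,b$ need not be known for consistency at a given $\theta$. The spaces with $\kappa=1/\rho=1/b=r$, $r\ge3$, increase to the whole parameter space, so it suffices to let $r$ grow slowly enough with $m$.

## 5. DISCUSSION

We have replaced a sufficient condition in fixed dimension by a necessary and sufficient condition in every dimension. Natural parameters are not needed, and the guarantee applies to a specified estimator that can be computed in polynomial time. Below the threshold, Theorem 2 gives the number of errors that must be accepted. Since its lower bound allows $\Sigma$ to be known, observational data cannot lower the threshold.

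The results have several limits. They are worst-case statements, and particular networks may be easier. The bound $\kappa$ is fixed, and we do not know whether the exponent $I$ survives without (C1). The constants $M$ and $p_0$ are very large, so Algorithm 1 establishes attainability and is not offered as a practical method. In Theorem 4, the weights carry out the selection, and we make no claim about coordinate descent with the original weights of Fu and Zhou (2013). Exact thresholds for multi-node and sequential experiments are not addressed here.

## APPENDIX: PROOFS

Unmarked norms are Euclidean or spectral. We use Bernstein's inequality (Vershynin 2018, Theorem 2.8.1): independent centered $Y_h$ with sub-exponential norms at most $K_h$ satisfy

$$P\Big(\Big|\sum_h Y_h\Big|\ge x\Big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{\sum_h K_h^2},\frac{x}{\max_h K_h}\Big)\Big\}.$$

After centering, a product of two centered Gaussian variables has sub-exponential norm at most a constant times the product of their standard deviations.

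Write $u_k=u_k(\Pi_k)$ and $U=(u_1,\dots,u_p)$. Since $u_k^TX=\varepsilon_k/\sigma_k$,

$$U^T\Sigma U=\mathrm{Id},\qquad UU^T=\Theta.\tag{A.1}$$

By (C1), $\sigma_k^2(S)\in[1/\kappa,\kappa]$ and $\|u_k(S)\|\le\sqrt\kappa$ for all $k,S$. Hence $|\beta_{ik}|\ge a$ on every edge, where $a\le1$. Also $\kappa^{-1}\sum_i\beta_{ik}^2\le\operatorname{var}(\sum_i\beta_{ik}X_i)\le\kappa$, so $|\Pi_k|\le\kappa^2/a^2$.

The vector of total effects of node $k$ is $t_k=\Sigma u_k/\sigma_k$, and $T=(t_1,\dots,t_p)$ satisfies $\|T\|\le\kappa$. If $X\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,\tilde\sigma_k^2)$ are independent, then $X+t_k(\xi-X_k)$ has law $P_k$ and $k$th coordinate $\xi$. The covariance $\Sigma^{(k)}$ of $P_k$ therefore satisfies

$$\Sigma^{(k)}=\Sigma-t_ke_k^T\Sigma-\Sigma e_kt_k^T+(\Sigma_{kk}+\tilde\sigma_k^2)t_kt_k^T,\qquad \Theta\Sigma^{(k)}e_k=\tilde\sigma_k^2u_k/\sigma_k.\tag{A.2}$$

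By (3) and (A.2), its eigenvalues lie in $[c,C]$. Summing (A.2) over $k$ gives

$$\Big\|\frac1p\sum_k\Sigma^{(k)}-\Sigma\Big\|\le\frac{2\kappa\|T\|+2\kappa\|T\|^2}{p}\le\frac Cp.\tag{A.3}$$

*Proof of Proposition 1.* If $|r|=1$, then $u=u'$, because both have a positive $k$th coordinate, and both sides equal one. Assume $|r|<1$.

Put $q=\Sigma^{1/2}u$, $q'=\Sigma^{1/2}u'$, $x=\Sigma^{1/2}e_k$ and $\tau=\tilde\sigma_k$. Then $q,q'$ are unit vectors, $q^Tq'=r$, $q^Tx=\sigma$ and $q'^Tx=\sigma'$. After whitening by $\Sigma^{-1/2}$, the two precision matrices are $\mathrm{Id}-qq^T+xx^T/\tau^2$ and its analog for $q'$. The normalizing constants in the definition of $P_{k,S}$ show that their determinants are $\sigma^2/\tau^2$ and $\sigma'^2/\tau^2$.

The matrix $\mathrm{Id}-(qq^T+q'q'^T)/2$ has eigenvalues $(1\mp r)/2$ on $q\pm q'$, and eigenvalue one on their orthogonal complement. Let $x_\perp$ be the component of $x$ in that complement. By the matrix determinant lemma, the average of the two precision matrices has determinant

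$$\frac{1-r^2}4\Big[1+\frac1{\tau^2}\Big\{\|x_\perp\|^2+\frac{(\sigma+\sigma')^2+(\sigma-\sigma')^2}{1-r^2}\Big\}\Big].$$

For centered Gaussians, $e^{2D}$ is this determinant divided by the geometric mean of the two individual determinants. Thus

$$e^{2D}=\frac{\sigma^2+\sigma'^2}{2\sigma\sigma'}+\frac{(1-r^2)(\tau^2+\|x_\perp\|^2)}{4\sigma\sigma'}.$$

Both claims follow, since $\tau^2\ge\rho\Sigma_{kk}\ge\rho\max(\sigma,\sigma')^2$. □

The following lemma finds, in any wrong ordering, two nodes that each contribute at least $I/2$.

**Lemma 1.** Let $A$ be a square matrix with $A_{kk}=1/\sigma_k>0$ and $A_{ik}=-\beta_{ik}/\sigma_k$ for $i\ne k$, where the nonzero $\beta_{ik}$ form a DAG and satisfy (C3). Let $Q\ne\mathrm{Id}$ be orthogonal. Suppose that $\bar A=AQ$ is upper triangular with diagonal entries $1/\bar\sigma_k>0$. Then $\phi(\sigma_k,\bar\sigma_k,Q_{kk})\ge e^I$ for two distinct indices $k$.

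*Proof.* If $r=\min(\sigma,\sigma')/\max(\sigma,\sigma')$, then

$$\phi(\sigma,\sigma',r)=\frac{1+r^2}{2r}+\frac{\rho(1-r^2)}{4r}.$$

This decreases on $(0,1]$ and equals $e^I$ at $r_0=(1+b^2)^{-1/2}$. It therefore suffices to find $j\ne i$ with $Q_{jj}=\sigma_j/\bar\sigma_j\le r_0$ and $Q_{ii}=\bar\sigma_i/\sigma_i\le r_0$.

Call an edge $l\to k$ *backward* if $l>k$. If there were none, $Q=A^{-1}\bar A$ would be orthogonal and upper triangular with positive diagonal, and so equal to $\mathrm{Id}$. Let $j$ be the smallest node that receives a backward edge, and $i$ the largest node that sends one. Then $j<i$.

The entry $(A^{-1})_{lk}$ is $\sigma_l$ times the sum, over directed paths from $l$ to $k$, of the products of their coefficients. No path leads from $\{l:l\ge j\}$ to $\{k:k<j\}$. Hence

$$Q_{lj}=\sum_{k\le j}(A^{-1})_{lk}\bar A_{kj}=(A^{-1})_{lj}/\bar\sigma_j\qquad(l\ge j).$$

In particular, $Q_{jj}=\sigma_j/\bar\sigma_j$. Among the parents of $j$ that exceed $j$, let $l$ be the last in a topological order of the DAG. A path from $l$ to $j$ of length at least two would pass through a later parent of $j$ that also exceeds $j$. So the edge is the only path, and $Q_{lj}=\sigma_l\beta_{lj}/\bar\sigma_j$. By (C3), $1\ge Q_{jj}^2+Q_{lj}^2\ge(1+b^2)Q_{jj}^2$.

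Next, $Q^T=\bar A^{-1}A$, and $A_{kl}=0$ whenever $k>i\ge l$. Hence

$$Q_{li}=\sum_{k\ge i}(\bar A^{-1})_{ik}A_{kl}=\bar\sigma_iA_{il}\qquad(l\le i).$$

So $Q_{ii}=\bar\sigma_i/\sigma_i$, and a backward edge $i\to l$ gives $Q_{li}=-\bar\sigma_i\beta_{il}/\sigma_l$. Again $1\ge(1+b^2)Q_{ii}^2$. □

*Proof of Theorem 1.* Number the nodes in a topological order of $\theta'$, so that its matrix $U'$ is upper triangular. By (A.1), $Q=U^{-1}U'=U^T\Sigma U'$ is orthogonal, and $Q\ne\mathrm{Id}$. Lemma 1 with $A=U$, followed by Proposition 1, gives $D(P_k,P_k')\ge I/2$ at two nodes.

For equality, take all variances equal to one and all $\tilde\sigma_k^2=\rho$. Let one pair of nodes have correlation $br_0$, and let all other correlations vanish. Either orientation of this pair has coefficient $br_0$ and residual standard deviations $1$ and $r_0$. Both lie in $\Omega$, because $1-br_0\ge1/\{2(1+b^2)\}$ and $1+br_0\le2$. At each endpoint, $\{\sigma,\sigma'\}=\{1,r_0\}$, $r=r_0$, and the equality conditions of Proposition 1 hold. Each endpoint thus contributes $I/2$, and the other nodes contribute zero. □

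The next lemma is a uniform version of the tilting argument of Bahadur and Ranga Rao (1960).

**Lemma 2.** Let $P,P'$ be nondegenerate centered Gaussian laws with $D=D(P,P')>0$. Let $\Lambda$ be the log-likelihood ratio of $P'$ to $P$ for $m$ independent draws.

(i) For $x\ge0$, $P^m(\Lambda\ge-x)\le C\{1+m\min(D,1)\}^{-1/2}e^{-mD+x/2}$.

(ii) If $D=I$ and a permutation of the coordinates interchanges $P$ and $P'$, then $\int\min(dP^m,dP'^m)\ge c\,\psi(mI)$.

*Proof.* Let $F,F'$ be the precision matrices and $\bar F=(F+F')/2$. The law $P_*=\mathcal N(0,\bar F^{-1})$ has density $e^D\sqrt{dP\,dP'}$. Let $\mu_l\in(-1,1)$ be the eigenvalues of $\bar F^{-1/2}(F-F')\bar F^{-1/2}/2$. Then $e^{-4D}=\prod_l(1-\mu_l^2)$.

Under $P_*$, each summand of $\Lambda$ is a constant plus $\sum_l\mu_lg_l^2$, with $g_l$ independent standard normal. Its variance $s^2=2\sum_l\mu_l^2$ satisfies

$$\min(D,1)\le2(1-e^{-4D})\le s^2\le8D,$$

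and its fourth central moment is $3s^4+48\sum_l\mu_l^4\le15s^4$. By the Berry–Esseen theorem, the distribution function of the standardized $\Lambda$ under $P_*^m$ is within $C_0/\sqrt m$ of the standard normal one, for an absolute constant $C_0$.

It follows that every interval of length one contains $\Lambda$ with $P_*^m$-probability at most $C\{1+m\min(D,1)\}^{-1/2}$. Part (i) follows by splitting $[-x,\infty)$ into such intervals in the identity

$$P^m(\Lambda\ge-x)=e^{-mD}E_*\big[e^{-\Lambda/2};\ \Lambda\ge-x\big].$$

In (ii), the integral equals $e^{-mI}E_*e^{-|\Lambda|/2}$, and $E_*\Lambda=0$ by symmetry. Since $s^2\le8I\le C$, we can choose $y\ge\max(1,40C_0s)$ depending only on $\kappa,\rho$. If $s\sqrt m\le y/2$, Chebyshev's inequality gives $P_*^m(|\Lambda|\le y)\ge3/4$. Otherwise, the Berry–Esseen bound gives

$$P_*^m(|\Lambda|\le y)\ge\frac{y}{10s\sqrt m}-\frac{2C_0}{\sqrt m}\ge\frac{y}{20s\sqrt m}.$$

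In both cases, this probability is at least $c(1+mI)^{-1/2}$. □

We now analyze Algorithm 1. Put $\eta=\nu^{-1/3}$ and

$$\mathcal E=\Big\{\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\eta\Big\}.$$

In Lemmas 3–5 we assume $\nu\ge p_0$. Their proofs impose finitely many conditions of the form $\nu\ge M$, and $p_0$ is chosen last to meet them all.

On $\mathcal E$, the graph $\mathcal H$ contains every pair with $|\Sigma_{ij}|\ge2\delta$. It is contained in the nonrandom graph $\mathcal H^+$ of pairs with $|\Sigma_{ij}|\ge\delta/2$. Since $\sum_j\Sigma_{ij}^2\le\kappa^2$, the degrees of $\mathcal H^+$ are at most $4\kappa^2/\delta^2$. Its balls of radius $CL$ therefore have at most $M$ nodes.

For $|J|\le M$, we have $\|\hat\Sigma_{JJ}-\Sigma_{JJ}\|\le M\eta$ on $\mathcal E$. So the algorithm does not stop early. By (C1), all the inverse submatrices, regression coefficients, residual variances, vectors $\hat u_k(S)$ and inner products in Step 3(c) are within $M\eta$ of their population values.

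**Lemma 3.** On $\mathcal E$, $\Pi_k\subseteq\mathcal B(k,L)$ and $\|\hat\omega_i-\Theta e_i\|\le M\eta$ for all $k$ and $i$.

*Proof.* We use the polynomial approximation idea of Demko, Moss, and Smith (1984). Let $J=\Pi_k\cup\{k\}$. Obtain $\Gamma$ from $\Sigma_{JJ}$ by setting to zero the off-diagonal entries that are not edges of $\mathcal H$. Then $\|\Gamma-\Sigma_{JJ}\|\le2\delta\kappa^2/a^2=a/(8\kappa^3)$. So $\Gamma$ has eigenvalues in $[1/(2\kappa),2\kappa]$, and $\|\Gamma^{-1}-(\Sigma_{JJ})^{-1}\|\le a/(4\kappa)$.

Suppose $i\in\Pi_k\setminus\mathcal B(k,L)$. In the series $\Gamma^{-1}=(2\kappa)^{-1}\sum_{l\ge0}\{\mathrm{Id}-\Gamma/(2\kappa)\}^l$, the terms with $l\le L$ vanish at $(i,k)$. Hence

$$|(\Gamma^{-1})_{ik}|\le2\kappa e^{-L/(4\kappa^2)}\le a/(4\kappa).$$

But the $(i,k)$ entry of $(\Sigma_{JJ})^{-1}$ has absolute value $|\beta_{ik}|/\sigma_k^2\ge a/\kappa$, a contradiction.

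By (A.1), $\Theta e_i$ is now supported on $J'=\mathcal B(i,2L)$. Since $\Sigma\Theta e_i=e_i$, it equals column $i$ of $(\Sigma_{J'J'})^{-1}$, padded with zeros. The second claim follows. □

An admissible family need not extend to a DAG on all nodes, and its residuals are only approximately uncorrelated. The next lemma shows that the bound of Theorem 1 survives both defects.

**Lemma 4.** On $\mathcal E$, every admissible family on $V_v$ with $S_v\ne\Pi_v$ and $\sum_k|S_k\triangle\Pi_k|\le2N$ satisfies

$$\sum_{k\in V_v}D(P_k,P_{k,S_k})\ge I-M\zeta.\tag{A.4}$$

*Proof.* Write $u_k'=u_k(S_k)$ and $\sigma_k'=\sigma_k(S_k)$. Step 3(c) gives $|u_k'^T\Sigma u_l'|\le2\zeta$ for $k\ne l$. At a coordinate in $S_v\triangle\Pi_v$, exactly one of $u_v,u_v'$ vanishes. By Step 3(b) and (C3),

$$\|u_v'-u_v\|\ge a/(4\sqrt\kappa).\tag{A.5}$$

Call $k\in V_v$ *changed* if $S_k\ne\Pi_k$. Let $K$ be the set of changed nodes that can be reached from $v$ through changed nodes, in steps of $\mathcal H$-distance at most $2L$. Then $v\in K$ and $|K|\le2N$. Every node within distance $2L$ of $K$ lies in $V_v$, and it is unchanged unless it belongs to $K$.

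Fix $k\in K$ and put $y_{lk}=u_l^T\Sigma u_k'$. By (A.1), $u_k'=\sum_{l=1}^py_{lk}u_l$, so

$$z:=u_k'-\sum_{l\in K}y_{lk}u_l=\sum_{l\notin K}y_{lk}u_l.$$

By the first expression and Lemma 3, $z$ is supported within distance $L$ of $K$. At such a coordinate, the second expression involves only nodes $l\notin K$ within distance $2L$ of $K$. For these, $u_l=u_l'$, so $|y_{lk}|\le2\zeta$. Therefore

$$\Big\|u_k'-\sum_{l\in K}y_{lk}u_l\Big\|\le M\zeta\qquad(k\in K).\tag{A.6}$$

Let $Y=(y_{lk})_{l,k\in K}$. Taking $\Sigma$-inner products in (A.6) gives $\|Y^TY-\mathrm{Id}\|\le M\zeta$.

Let $A$ and $A'$ be the matrices $(u_k)_{k\in K}$ and $(u'_k)_{k\in K}$, restricted to the rows in $K$. By Step 3(a), we may number $K$ so that $A'$ is upper triangular. The matrix $A$ has order at most $2N$, bounded entries and a diagonal bounded away from zero, and it is triangular after a permutation. Hence $\|A^{-1}\|\le C$, and (A.6) gives $\|A^{-1}A'-Y\|\le M\zeta$.

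Factor $A^{-1}A'=QR$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal. Then $\|R^TR-\mathrm{Id}\|\le M\zeta$. The Cholesky factor is a smooth function near the identity, and the dimension is at most $2N$. Thus

$$\|R-\mathrm{Id}\|\le M\zeta,\qquad\|Q-Y\|\le M\zeta.$$

The matrix $AQ=A'R^{-1}$ is upper triangular, with positive diagonal entries $1/\bar\sigma_k$ such that $|\bar\sigma_k-\sigma_k'|\le M\zeta$. If $Q=\mathrm{Id}$, then (A.6) gives $\|u_v'-u_v\|\le M\zeta$, which contradicts (A.5).

Lemma 1 therefore applies to the subgraph of $\mathcal G$ induced on $K$. The function $\log\phi$ is Lipschitz on the compact range of its arguments. So Proposition 1 gives, for two distinct $k\in K$,

$$2D(P_k,P_{k,S_k})\ge\log\phi(\sigma_k,\sigma_k',y_{kk})\ge\log\phi(\sigma_k,\bar\sigma_k,Q_{kk})-M\zeta\ge I-M\zeta.\qquad□$$

**Lemma 5.** For every $v$, $P(\hat\Pi_v\ne\Pi_v,\ \mathcal E)\le M\psi(mI)\exp(mI\nu^{-1/5})$.

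*Proof.* Let $V^+$ be the ball of radius $(4N+3)L$ about $v$ in $\mathcal H^+$. It is nonrandom, and $|V^+|\le M$. All the union bounds below range over nonrandom collections, so $\hat\Sigma$ need not be independent of any block.

*Step 1: replacing estimates by population values.* Let $\mathcal E_v$ be the event that $\sum_h(X_i^{k,h})^2\le C_1m$ for all $i,k\in V^+$. Since $I\le C$, a large enough $C_1$ gives $P(\mathcal E_v^c)\le Me^{-2mI}$. Define $Z^\circ_{ik}$ as $Z_{ik}$, with $\Theta e_i$ in place of $\hat\omega_i$. On $\mathcal E\cap\mathcal E_v$, all the quantities used for node $v$ satisfy

$$|Z_{ik}-Z_{ik}^\circ|\le M\eta\le\rho a/4,\qquad|\hat\ell_k(S)-\ell_k(S)|\le M\eta m.\tag{A.7}$$

*Step 2: the pilot makes at most $N$ errors near $v$.* By (A.2), $EZ^\circ_{ik}=-\tilde\sigma_k^2\beta_{ik}/\sigma_k^2$ for $i\ne k$. This is zero for a nonedge and at least $\rho a$ in absolute value for an edge. On $\mathcal E\cap\mathcal E_v$, a pilot error at $(i,k)$ with $k\in V_v$ therefore implies $|Z^\circ_{ik}-EZ^\circ_{ik}|\ge\rho a/4$.

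Fix $N$ distinct ordered pairs in $V^+$ and a sign for each. Suppose that $N_k$ of them have second entry $k$. Then $m\sum\pm(Z^\circ_{ik}-EZ^\circ_{ik})$ is the centered sum of the independent variables $(g_k^T\Theta X^{k,h})X_k^{k,h}$, where $g_k$ is a fixed vector with $\|g_k\|^2=N_k$. Their sub-exponential norms are at most $C\sqrt{N_k}$. By Bernstein's inequality, this sum is at least $mN\rho a/4$ with probability at most

$$2\exp\{-cm\min(Na^2,\sqrt N a)\}\le2\exp(-cm\sqrt N a^2),$$

where $c$ does not depend on $N$. Since $I\le Ca^2$, we can fix $N=N(\kappa,\rho)$ so that this is at most $2e^{-2mI}$. There are at most $(2|V^+|^2)^N\le M$ choices of pairs and signs. Hence, on $\mathcal E\cap\mathcal E_v$ and outside an event of probability at most $Me^{-2mI}$,

$$\sum_{k\in V_v}|\Pi_k^0\triangle\Pi_k|\le N.\tag{A.8}$$

*Step 3: the likelihood comparison.* Assume $\mathcal E$, $\mathcal E_v$ and (A.8). The true family is listed, by Lemma 3. It is admissible, by (A.1) and because $M\eta\le\min(a/2,\zeta)$. If $\hat\Pi_v\ne\Pi_v$, the maximizing family differs from the truth in at most $2N$ ordered pairs, so it satisfies (A.4). By (A.7), it also satisfies

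$$\sum_{k:S_k\ne\Pi_k}\{\ell_k(S_k)-\ell_k(\Pi_k)\}\ge-M\eta m.\tag{A.9}$$

Consider all alterations of the true parent sets at no more than $2N$ ordered pairs in $V^+$ for which the total distance satisfies (A.4). This collection is nonrandom and has at most $M$ members. For each member, the left side of (A.9) is the log-likelihood ratio of $\bigotimes_kP_{k,S_k}$ to $\bigotimes_kP_k$ for $m$ independent draws, where the products run over the altered nodes. The distance between these laws is at least $I-M\zeta\ge I/2$. By Lemma 2(i), the probability of (A.9) is at most $C\psi(mI)e^{M\zeta m}$.

We now add the bounds from the three steps. The lemma follows because $e^{-2mI}\le\psi(mI)$, and because $M\zeta\le I\nu^{-1/5}$ for $\nu\ge p_0$. □

*Proof of Theorem 2.* Let $p\ge p_0$, so that $\nu=p$. By (A.3) and Bernstein's inequality for $pm$ independent rows,

$$P(\mathcal E^c)\le2p^2\exp(-cmp^{1/3})\le p^{-2}e^{-2mI},$$

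provided that $p_0$ is large enough. The loss never exceeds $p^2$, and on $\mathcal E$ each node contributes at most $M$. Summing Lemma 5 over $v$ gives the upper bound.

For the lower bound, we use the hypercube method of Assouad (1983). Take $\lfloor p/2\rfloor$ independent copies of the isolated edge from the proof of Theorem 1, and one isolated node if $p$ is odd. Orient the edges independently and uniformly at random. All these networks lie in $\Omega$ and share $\Sigma$, $\tilde\sigma^2$ and the skeleton.

The data columns of different pairs are independent. The orientation of a pair affects only its own two columns in its own two blocks. These entries form $m$ draws from one of two Gaussian laws at distance $I$, and exchanging the two nodes interchanges the laws. By Lemma 2(ii), the Bayes error $\pi_m$ for one orientation is at least $c\psi(mI)$.

Any estimated graph yields a guess for each orientation such that every wrong guess costs at least one unit of loss. Hence $\mathcal R\ge\lfloor p/2\rfloor\pi_m$. □

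*Proof of Theorem 3.* Under the prior just used, the posterior is a product over pairs. Every estimator therefore has average probability of exact recovery at most

$$(1-\pi_m)^{\lfloor p/2\rfloor}\le\exp\{-cp\psi(mI)\}.\tag{A.10}$$

For (i), let $x$ be the left side of (6). Since $b$ is fixed, $p\psi(mI)\asymp e^{-x}$. Both impossibility claims follow from (A.10), the first along a subsequence on which $x$ is bounded above.

Conversely, suppose that $x\to\infty$, so that $m\to\infty$. We split the sequence into three cases.

*Case 1: $p\ge p_0$ and $m\le p^{1/5}$.* Theorem 2 bounds the error probability by $Me^{-x}$.

*Case 2: $p\ge p_0$ and $m>p^{1/5}$.* Theorem 2 bounds it by $Mm^5\exp\{-(1-2^{-1/5})mI\}$.

*Case 3: $p<p_0$.* Summing (3) at $S=\Pi_k$ and using (A.1) gives

$$\sum_k\big\{(\Sigma^{(k)})^{-1}-e_ke_k^T/\Sigma^{(k)}_{kk}\big\}=(p-1)\Theta.$$

So (5) returns $\Sigma$ when $W_k=\Sigma^{(k)}$ for all $k$. By the eigenvalue bounds, $\hat\Sigma$ is a Lipschitz function of $(W_k)$ near that point, uniformly over $\Omega$. Chebyshev's inequality gives $P(\mathcal E^c)=O(m^{-1/3})$. Lemma 5 with $\nu=m$ shows that the probability of an error on $\mathcal E$ also tends to zero.

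For (ii), every quantity of the form $M$ is $p^{o(1)}$. Thus $p\ge p_0$ eventually, and the running time is polynomial. If $mI\ge(1+\epsilon)\log p$, the upper bound of Theorem 2 is at most $p^{-\epsilon+o(1)}$. If $mI\le(1-\epsilon)\log p$, then $p\psi(mI)\to\infty$ and (A.10) applies. □

*Proof of Theorem 4.* In either regime, $n\to\infty$, $p\le n$ and $M=n^{o(1)}$. Outside block $j$, the error $\varepsilon_j$ is independent of $X_{\Pi_j}$. The second-moment matrix of $(X_{\Pi_j},\varepsilon_j)$, averaged over those rows, thus has a block diagonal expectation with eigenvalues in $[c,C]$. By Bernstein's inequality, with probability at least $1-Mp\exp(-c\alpha n^{1/3})$, every entry of these $p$ matrices is within $n^{-1/3}$ of its expectation.

Work on the intersection of this event with $\{\hat{\mathcal G}=\mathcal G\}$, which has probability tending to one by Theorem 3. There $\check B=B^{\rm or}$, and each column of $\check B-B$ has norm at most $Mn^{-1/3}\le a/2$. The weights are at most $M$ on true edges and infinite elsewhere. Acyclicity is then automatic, and (7) separates over $j$. Each term is continuous and coercive, so its minimum is attained.

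Let $z$ be column $j$ of $\hat B-\check B$. Orthogonality of least squares residuals gives $\mathrm{RSS}_j(\hat B)/\mathrm{RSS}_j(\check B)\ge1+c\|z\|^2$. Comparing the $j$th term of (7) at $\hat B$ and at $\check B$ yields

$$\frac{\alpha n}2\log(1+c\|z\|^2)\le\lambda_n\sum_{i\in\Pi_j}w_{ij}\big(|\check\beta_{ij}|-|\hat\beta_{ij}|\big)\le M\lambda_n\min(1,\|z\|),$$

where $M$ may now depend also on $\alpha$ and $\gamma$. Since $M\lambda_n/n\to0$, this first forces $\|z\|\le1$ and then gives $\|z\|\le M\lambda_n/n$. The last bound is eventually below $a/2$, so all signs are correct.

For fixed $b$, the parent sets have bounded size. The averages of $X_i\varepsilon_j$, $i\in\Pi_j$, have mean zero and variance $O(1/n)$. Hence $\beta^{\rm or}_{ij}-\beta_{ij}=O_p(n^{-1/2})$, and the same holds for $\hat\beta_{ij}$. □
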